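# A (3/2 + ε)-Approximation for Strip Packing in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strip packing asks for an axis-parallel packing of n rectangles, without rotations, into a strip of width 1 and minimum height. For every ε > 0 we find a packing of height at most (3/2 + ε) OPT with O(n log(1/ε)) + f(ε) arithmetic operations, where f is a computable function. For fixed ε this is linear time. The best published ratio is 5/3 + ε, due to Harren, Jansen, Prädel and van Stee, whose algorithm calls an approximation scheme with a very high polynomial running time. No ratio below 3/2 is possible in polynomial time unless P = NP.

**Keywords:** strip packing, approximation algorithm, absolute ratio, linear time

## 1 Introduction

An instance I of strip packing is a list of n rectangles of width at most 1. They must be placed without overlap and without rotation in a strip of width 1, and OPT(I) is the smallest height at which this is possible. The problem models cutting from a roll of material, and scheduling jobs that need contiguous processors. An algorithm has absolute ratio α if it always uses height at most α OPT(I). A reduction from Partition excludes α < 3/2 in polynomial time unless P = NP.

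**Results.** The early ratios were 3 and 2.7 by Coffman et al. [2] and 2.5 by Sleator [17]. Schiermeyer [16] and Steinberg [18] reached 2, the latter in near-linear time. Harren and van Stee [7] obtained 1.9396. Harren, Jansen, Prädel and van Stee [6] obtained 5/3 + ε, which was still quoted as the record in 2026 [5]. Their algorithm runs the area maximization scheme of Bansal et al. [1]. We know of no earlier near-linear algorithm with a ratio below 2.

The ratio 3/2 + ε is known for polynomially bounded integer widths [11], for instances without rectangles that are large in both directions [4], for guillotine packings [14], and for demand strip packing [3]. Pseudo-polynomial time allows ratios below 3/2 [15], down to 5/4 + ε [8]. There are also asymptotic schemes [13, 10]. In particular, Jansen and Rau [9] reach height (1 + ε) OPT + h_max in linear time, which gives the absolute ratio 2 + ε.

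We improve both the ratio and the running time of [6]. Time is measured on a unit-cost RAM with arithmetic, comparisons and rounding to integers.

**Theorem 1.** *There are a computable function f and a deterministic algorithm that, given I and ε ∈ (0, 1/2], finds a packing of height at most (3/2 + ε) OPT(I) in time O(n log(1/ε)) + f(ε).*

The constant in the O-term is absolute. The additive term f(ε) is enormous, and we give no explicit bound for it.

**Techniques.** We glue the input into a number of rectangles that depends only on ε, and we solve this instance exactly. The glued instance fits into height about OPT if rectangles of very small total width may be cut vertically. The main work is to show that these cuts can be undone at the cost of a factor 3/2.

Several ideas come from earlier work. Raising part of a packing to open a thin slot, and moving a rectangle onto a wider one, are from [6]. A slot need not exist at height 3/2, and then we gather the cut rectangles in a staircase. Staircases of tall rectangles are used in [4, 14], and the alternative between a slot and a staircase appears in [3] for demand strip packing. The rounding, grouping and slicing in Section 2 are standard [12, 13, 10, 11, 9].

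## 2 Overview of the algorithm

A packed rectangle r occupies [x(r), x′(r)] × [y(r), y′(r)] and has width w(r) and height h(r). For a set T, the values w(T), h(T) and area(T) are the corresponding sums.

**Shelf packing.** Next Fit Decreasing Height (NFDH) packs a set T into height at most 2 area(T) + h_max(T), in linear time once T is sorted by height [2]. We scale the heights so that 2 area(I) + h_max(I) = 1. Then 1/3 ≤ OPT(I) ≤ 1.

**Undoing cuts.** An *m-packing* is a packing into the unit square in which all heights and y-coordinates are multiples of 1/m. To *cut* a rectangle is to replace it by pieces of the same height and the same total width. Sections 3 to 9 prove the following.

**Theorem 2.** *For every odd m there is ζ > 0 with the following property. If a set J has an m-packing after cutting rectangles of total width at most ζ, then OPT(J) ≤ 3/2.*

**Sorting a slab.** Consider an x-interval of an m-packing such that every rectangle meeting it either spans it or lies inside it. For each vertical line in the interval, record the y-ranges of the inner rectangles that it meets. There are at most 3^m different records. Permute the lines so that equal records are consecutive, and so that records with the same range through y = 1/2 are consecutive. The inner rectangles and the free space then form at most m·3^m boxes, where each free box is one row high.

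Now lay the inner rectangles of each y-range one after another through the boxes of that range. At most m·3^m of them are cut. Those that cross y = 1/2 are not cut, because each such range has a single box.

**Parameters.** Assume that 1/ε is a sufficiently large integer. For δ ≤ ε with 1/δ integral, define in turn:

- g = εδ and β = 2(1 + 1/g)^{1/δ}/(gδ²);
- ν ≤ ε/(β + 3/g) with g/ν integral, and m̄ = 2/ν;
- a value ζ that is valid in Theorem 2 for all odd m ≤ m̄, and τ = ζ/(4m̄·3^{m̄});
- Γ = {δ·2^{−j} : j integral, 0 ≤ j ≤ (2m̄ + 2)/τ} and μ = μ(δ) = εδν · min Γ.

A rectangle is *high* if h ≥ δ, *flat* if h ≤ μ and w ≥ δ, *tiny* if h, w ≤ μ, and *medium* otherwise. Let δ₀ = ε and δ_{i+1} = μ(δ_i). Each rectangle is medium for at most two of these values, and area(I) ≤ 1/2. So for some i < 1/ε the medium rectangles have area at most ε.

**Algorithm 1**

1. Choose such a δ = δ_i and put the medium rectangles aside.
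2. Round the heights of the high rectangles up to multiples of g.
3. For each i, consider the stack of the flat rectangles with width in (2^{−i}, 2^{1−i}], widest at the bottom. Let h_i be its height and w_{ij} its width at height jεh_i. Group (i, j) consists of the rectangles whose bottom lies in [jεh_i, (j+1)εh_i). Put group (i, 0) aside. Stack every other group by Next Fit into *blocks* of size w_{ij} × ν.
4. Let n(γ) be the number of high rectangles and blocks of width at least γ. Choose γ ∈ Γ with γ(n(γ) + 1) ≤ τ.
5. For each rounded height, glue the high rectangles narrower than γ side by side into *chunks* of width less than 2γ, all but one of width at least γ.
6. Round the heights of the tiny rectangles up to multiples of μ/n. Pack them by NFDH into *containers* of size γ × ν.
7. Let J consist of the remaining high rectangles, the blocks, the chunks and the containers. Pack J optimally.
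8. Round the heights of the rectangles put aside up to multiples of ε/n, and add them on top by NFDH.

**Lemma 1.** *Step 4 succeeds, |J| is bounded in terms of ε, and Algorithm 1 uses height at most (3/2) OPT(I) + O(ε).*

*Proof.* Stretch an optimal packing vertically by the factor 1 + 2ε. Each high rectangle gains at least 2g, so its rounded version fits at a y-coordinate that is a multiple of g. The horizontal lines at the multiples of g define at most 2/g bands. A *cell* is a maximal part of a band that is free of high rectangles and has width at least δ. There are at most 2/(gδ) cells, and together they contain the flat rectangles.

Slice the flat rectangles horizontally. For 1 ≤ j < 1/ε, narrow the slices that lie between heights (j−1)εh_i and jεh_i of stack i to width w_{ij}. Drop the other slices. There are at most 1/g groups, and a horizontal line in a cell meets at most 1/δ slices. Sorting the lines of each cell by the groups they meet gives at most β boxes. The boxes of group (i, j) have width w_{ij} and total height εh_i.

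The blocks of this group have total height at most εh_i(1 + 2μ/ν) + 3ν, and Σh_i ≤ 1/δ. Filling the boxes with blocks therefore leaves over a total height of at most 2μ/(νδ) + (β + 3/g)ν ≤ 3ε. Stack these blocks on top and let everything drop down. The high rectangles and blocks are now packed in height OPT(I) + O(ε), at y-coordinates that are multiples of ν.

Every container but the last holds area at least (γ − μ)(ν − μ). Hence area(J) ≤ area(I) + O(ε) for every γ ∈ Γ. Choose an odd m such that H = mν is at least this area bound and at least the height of our packing, with H ≤ OPT(I) + O(ε) ≤ 2. Then m ≤ m̄, and the high rectangles and blocks have total width at most m̄. It follows that

Σ_{γ∈Γ} γ(n(γ) + 1) ≤ 2m̄ + 2.

So Step 4 succeeds, and |J| ≤ m̄/γ + m̄.

Draw vertical lines at the edges of the n(γ) rectangles of width at least γ, slicing the narrower ones, and sort each slab up to height H. Lay the chunks through the boxes of their height, and lay the containers through the free boxes. The latter suffice because H ≥ area(J). The chunks and containers that are cut have total width at most 2γ · m3^m(2n(γ) + 1) ≤ ζ. By Theorem 2, OPT(J) ≤ 3H/2.

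The groups (i, 0) have area at most 2ε·area(I) + 2μ. So Step 8 adds height O(ε). ∎

Section 3 sets up the proof of Theorem 2. Sections 4 to 8 give the constructions, and Section 9 shows that one of them always applies.

## 3 Modifying packings

Fix an odd m and suppose that Theorem 2 fails. Take a counterexample for each ζ = 1/k and form their ultraproduct over a free ultrafilter. This is an m-packing P with hyperreal x-coordinates in which the cut rectangles have infinitesimal total width. By Łoś's theorem, an internal packing of all rectangles, uncut and in height 3/2, gives a contradiction. Our constructions are internal: they use inequalities with finitely many parameters and treat finitely many rectangles individually.

We write a ≈ b if a − b is infinitesimal. The symbols x, x₀, x₁, λ, ρ, η denote ordinary reals. A rectangle is *solid* if its width is not infinitesimal. It is *tall* if its height exceeds 1/2, and *short* otherwise. To *flip* is to reflect in y = 1/2, and to *mirror* is to reflect in x = 1/2. A rectangle lies *above* another if it is higher up and their open x-ranges intersect.

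Fill the free parts of the middle row with dummy rectangles of height 1/m. Let M be the set of rectangles that cross y = 1/2. Let A and B be the sets of rectangles in the upper and the lower half. Any subset of A can be raised by 1/2 without conflict.

**Loose rectangles.** Remove the pieces of the cut rectangles from P and call these rectangles *loose*. We may make further rectangles loose as long as their total width stays infinitesimal. Thus w(M) ≈ 1.

A *slot* is a free area of height 1 and non-infinitesimal width within height 3/2. A slot takes all loose rectangles and completes the proof.

Let W(y) be the total width of the loose rectangles of height greater than y. For y ≥ 1/2, all of them, or their pieces, originally crossed level y. Hence

w(M) + W(1/2) ≤ 1, and w(v) + W(y(v)) ≤ 1 for every v ∈ A.  (1)

A *staircase on level y₁* is a row of loose rectangles with bottom y₁, ordered by non-increasing height. If y₁ ≤ 1/2 and v ∈ A is raised by at least 1/2, then only those of height greater than the original y(v) reach v. So (1) gives:

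(★) A staircase at the left wall on a level y₁ ≤ 1/2 avoids every v ∈ A that has been raised by at least 1/2 and pushed against the right wall.

**Sides.** A rectangle *covers the side x+* if its x-range contains (x + λ′, x + λ) for some real λ > 0 and all real λ′ ∈ (0, λ). The side x− is symmetric. At most m rectangles cover a side.

A side is *fine* if no rectangle of M covers it. The *range* of a fine side is the maximal y-interval around 1/2 in [0, 1] that is free of covering rectangles. The range of any other side is the y-range of the rectangle of M that covers it.

A rectangle is *near x+* if it meets (x, x + λ) and covers neither x+ nor x−. For every real η > 0 only finitely many rectangles have width at least η, and for small λ none of them is near x+. So the total width of the rectangles near x+ becomes arbitrarily small as λ → 0. We always take λ small enough.

To *clean x*, choose an infinitesimal interval around x that contains all edges ≈ x of solid rectangles. Make the non-solid rectangles that meet this interval loose. Every rectangle that covers neither side of x now lies entirely to the left or to the right of the interval, and we say that it is *left* or *right of x*. The x-range of a rectangle near x+ then intersects that of every rectangle covering x+. In particular, a rectangle near x+ crosses neither end of the range of x+.

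**Lemma 2.** *For any real interval of positive length, we may assume that it shares a non-infinitesimal part with the x-range of a solid rectangle of M. Only non-solid rectangles meeting this interval are changed.*

*Proof.* Take a real subinterval that is spanned by as many rectangles as possible, and shrink it slightly. By maximality, every solid rectangle that meets it spans it. If one of them is in M, we are done.

Otherwise make the non-solid rectangles that cross its ends loose, sort the slab, and make the cut rectangles loose. Glue the rectangles of M in the slab that have the same y-range. One of the finitely many resulting rectangles is solid. ∎

So near a fine side of x we can get arbitrarily narrow solid rectangles of M. They have non-infinitesimal distance from x.

## 4 Tall and short rectangles accumulate at a side

The side x+ is *tall* if, for small λ, the short rectangles of M cover only an infinitesimal length of (x, x + λ). It is *short* if the same holds for the tall rectangles. Otherwise it is *mixed*. The definitions for x− are symmetric.

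**Lemma 3.** *If some side is mixed, we can create a slot.*

*Proof.* Say that x+ is mixed, and clean x. This side is fine. Its range [b, t] contains tall rectangles, so t − b > 1/2. By Lemma 2 there is a solid R ∈ M at non-infinitesimal distance to the right of x. Choose λ so that the rectangles near x+ lie left of R and have total width less than w(R).

The rectangles of M close to x are arbitrarily narrow. So (x, x + λ) contains an interval D, at non-infinitesimal distance from x, whose ends cut no rectangle of M and in which the short rectangles of M have non-infinitesimal total width.

Raise A by 1/2. Take the short rectangles that meet D and do not cover x+, and put them side by side on R. The area D × [b, t + 1/2] now contains only tall rectangles. Pushing them to the left leaves a slot. ∎

From now on no side is mixed. By compactness, [0, 1] splits into finitely many real intervals of two alternating kinds: *zones*, whose inner sides are all tall, and *gaps*, whose inner sides are all short. A gap is *simple* if a single rectangle of M spans it up to infinitesimals.

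## 5 Moving a rectangle onto a wider one

The following notation is used here and in Section 6. Let x₀ be the left end of a gap. Let [b, t] be the range of x₀−, or [0, 1] if x₀ = 0, and put h = t − b.

Let r ∈ M cover x₀+, and let x₁ ≈ x′(r) be real. If x₀+ is fine, let r be an *empty* rectangle at (x₀, 1/2), and let x₁ = x₀. Clean 0, x₀, x₁ and 1, and put

y₁ = max(y(r), b),  ℓ = y₁ + h − 1/2.

Then ℓ ≤ h ≤ t and ℓ ≤ y(r) + 1/2.

The *margin* is an x-interval that ends at x₀ + λ/2. It starts at x′(N) if some N ∈ M covers x₀−, and at x₀ otherwise. Rectangles of B that meet the margin have top at most y₁.

**Lemma 4.** *Suppose that P is rearranged within height 3/2 so that*

- *the tall rectangles left of the gap stay in place and have free space of height 1/2 on top, and*
- *the margin is free over a y-interval of length h inside [b, t + 1/2].*

*Then we can create a slot.*

*Proof.* If x₀ = 0, the free area is a slot. If N ∈ M covers x₀−, move N to the height of the free area and then by λ/4 to the right. The part of its column that it leaves is free over a height h + 1/2 > 1.

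If x₀− is fine, Lemma 2 gives a solid tall rectangle of height at most h and width less than λ/4. We apply that lemma before the rearrangement, and none of our parameters depends on it. Move this rectangle into the free area. Its old column becomes a slot. ∎

Now assume that r is not empty. Let c be the top of the range of x₁+, with c = 1 if x₁ = 1. We define two subsets of A.

Start with the rectangles of A that cover x₀− or x₁+, or lie above a rectangle of M that does. Repeatedly add all rectangles that lie above one already chosen. Call the result U. Every rectangle of U has bottom at least min(t, c).

A rectangle is *between x₀ and x₁* if it is not left of x₀, is not right of x₁, and covers neither x₀− nor x₁+. Let S be the set of rectangles of A \ U between x₀ and x₁. They all lie above r.

**Lemma 5.** *Let x₁ < 1. Raise S by c − 1/2 and move it by λ to the right. Leave in place the rectangles of A near x₁+ (within distance 2λ) whose top is at most c. Raise the rest of A by 1/2. The result is a packing in which the margin is free from y′(r) to min(t, c) + 1/2.*

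*Proof.* The set S now lies between heights c and c + 1/2. It avoids the unmoved rectangles at x₁+, whose tops are at most c. It also avoids the raised rectangles that cover x₁+ or are near it, whose bottoms were at least c.

It remains to compare i ∈ S with j ∈ U. Follow the chain by which j entered U. If the chain starts at x₁+, then y(j) ≥ c and there is no conflict. Otherwise the x-ranges of the chain form an interval that begins to the left of i. If x′(j) ≤ x(i), then i moves away from j. If not, the x-range of i meets that of a member of the chain. Since i ∉ U, it lies below that member. So y′(i) ≤ y(j), and raising preserves this.

Every rectangle of A that still meets the margin belongs to U, which gives the last claim. ∎

**Lemma 6.** *We can create a slot if r is not empty, x₁ < 1, and*

*5.1. c ≥ ℓ, and*

*5.2. some short R ∈ M other than r has w(R) ≥ w(r), where w(R) − w(r) is not infinitesimal if R covers x₁+.*

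*Proof.* Apply Lemma 5 and put r on top of R, aligned with its right edge. For small λ this space is free. The margin is now free from y₁ to ℓ + 1/2 = y₁ + h, so Lemma 4 applies. ∎

## 6 A narrow rectangle at the end of a gap

In this section r may be empty. Let c₀ = 1/2 if x₁+ is fine and short. Otherwise let c₀ be the top of the range of x₁+.

**Lemma 7.** *All rectangles fit into height 3/2 if*

*6.1. x₁ − x₀ < 1 − x₁,*

*6.2. c₀ ≤ y(r) + 1/2, and*

*6.3. x₀ = 0, or no rectangle of A with x-range ≈ [x₀, 1] has its bottom below h.*

If x₁+ is short, then 6.2 holds for P or for its flip. This is clear if x₁+ is fine. If a short s ∈ M covers x₁+, it follows from

(y′(s) − y(r)) + (y′(r) − y(s)) = h(r) + h(s) ≤ 1.

*Proof.* We free the margin from y₁ to ℓ + 1/2 and apply Lemma 4, with one exception. If x₀ = 0, rectangles of A of width ≈ 1 may remain in this area. They will be raised by at least 1/2 and pushed against the right wall. Because 0 and 1 are clean, nothing lies beside them. By (★), the loose rectangles then fit as a staircase on level y₁.

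Let X be the set of rectangles of A that cover x₁+. Call one of them *left* if it also covers x₀+, and *right* if it covers 1−. Let q be the lowest rectangle of X that is left or right and has its top above ℓ.

**Case 1. q does not exist, or q is left, or ℓ ≤ y′(r).**

Let Z consist of the rectangles of X that are right, are not left, and have top at most ℓ. Let y* be the maximum of c₀ and the tops in Z. Then 1/2 ≤ y* ≤ y(r) + 1/2.

Choose ρ > 0 so small that:

- all rectangles of X extend beyond x₁ + ρ;
- those that are not left start to the right of x₀ + ρ;
- the rectangles near x₁+ (within distance ρ) have non-infinitesimal distance from the right wall;
- ρ < x₁ − x₀, unless r is empty.

We take λ much smaller than ρ.

*Raising.* Raise by 1/2 every i ∈ A with x(i) < x₁ + ρ, except those with y′(i) ≤ y* and x(i) > x₀ + ρ.

*Shifting.* If ℓ ≤ y′(r), put F = ∅. Otherwise let F consist of the raised rectangles that are not left of x₀ and do not cover x₀−. If q exists, keep in F only those below q, and q itself if y(q) < ℓ. Move F by λ to the right. Members of width ≈ 1 go only as far as the wall.

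This causes no overlap. The other raised rectangles lie further left, or at or above the level of q. The unraised rectangles lie below height 1.

The wall is no obstacle either. A member of F that reaches it up to an infinitesimal is a right rectangle of X. It is not in Z, since Z was not raised. By the choice of q it is therefore left, and its bottom was below ℓ. By 6.3 we have x₀ = 0, so its width is ≈ 1.

Every rectangle of A that met the margin has been raised. If its bottom was below ℓ, then ℓ > y′(r), it does not cover x₀−, and it is not above q. So it belongs to F.

*Clearing M at x₁+.* This step is needed only if x₁+ is fine and short and Z = ∅. That includes the case of an empty r. Here y* = 1/2, so every i ∈ A with x(i) < x₁ + ρ was raised.

By Lemma 2, applied beforehand, there is a solid R ∈ M inside (x₁, x₁ + ρ). Put the rectangles of M near x₁+ (within distance 2λ) side by side on the right half of R. For small λ they fit, and the shifted rectangles do not reach them.

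*Moving r.* If r is not empty, move its lower left corner to (x(r) + λ, y*). All unmoved rectangles in its new x-range have top at most y*. A raised rectangle in this x-range is of one of two kinds.

- It lay above r. Then its bottom is now at least y′(r) + 1/2 ≥ y* + h(r).
- It starts to the right of r, and covers x₁+ or is near it. Since it was raised, its top was above y*. No such rectangle of A crosses level y*, so its bottom is now at least y* + 1/2.

Hence r fits, and the margin is free as required.

**Case 2. q is right and not left, and ℓ > y′(r).**

Here r is not empty and y₁ = y(r). Put z = y(q). Let Λ be the set of left rectangles of X below q. They lie above r and have top at most ℓ. Therefore

h(Λ) + h(r) ≤ ℓ − y(r) = h − 1/2 ≤ 1/2.

Let Q be the set of rectangles of A between x₀ and x₁. They avoid the rows occupied by Λ. After deleting these rows, Q fits into a box of width ≈ x₁ − x₀ and height 1/2 − h(Λ).

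Take out r, Λ and Q. Raise by 1/2 every remaining rectangle of A that has bottom at least z, covers x₀−, or is left of x₀. Those of them that meet the margin cover x₀− or lie above q, so their bottoms were at least ℓ. No unraised rectangle of A meets the margin. So the margin is free as required.

Consider the area E = [x₀ + λ/2, 1] × [z, z + 1/2]. An unraised rectangle that covers x₁+ or is right of x₁ lies below q, so it misses E. The only rectangles that can meet E are raised ones that cover x₀− and had their bottom below z. By the choice of q they do not cover x₁+. So they lie left of x₁ + λ and above height t + 1/2.

Shift Λ by λ to the right, or against the wall for members of width ≈ 1. Condition 6.3 allows this. Put the left edge of r at x₀ + λ, and that of the box of Q at x₁ + 2λ. By 6.1 the box stays inside the strip. The heights are chosen as follows.

- If x₀ > 0, stack Λ on level z, and put r and the box on level z + h(Λ). The stack and r end by height z + h − 1/2 ≤ t + 1/2, and the box ends by z + 1/2.
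- If x₀ = 0, all of E is free. Put r and the box on level z, and stack Λ in its original order against the top of E. This raises each member of Λ by at least 1/2. ∎

## 7 Two rectangles of width 1/2

**Lemma 8.** *If M contains two short rectangles of width ≈ 1/2, then all rectangles fit into height 3/2.*

*Proof.* Name them r and s so that y(r) ≥ y(s), and mirror so that r is on the left. Clean 0, 1/2 and 1, and put p = y′(r) − 1/2.

Raise the rectangles of A that meet (0, λ) by 1/2. They lay above r, so they are now above height 1 + p. Move them by λ to the right, or against the wall if their width is ≈ 1. Raise the rest of A by p, so that it lies between heights y′(r) and 1 + p.

Push s against the right wall and r against s. The rectangle r passes under A, and it passes over B because y(r) ≥ y(s).

Put the tall loose rectangles in a staircase at the left wall on level 1/2. It avoids r by (1), and the rectangles of width ≈ 1 by (★). The short loose rectangles fit into (λ/4, λ/2) × (y′(r), y′(r) + 1/2). ∎

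## 8 At most one gap

In this section there is either no gap or exactly one gap, which is simple. In the second case call the gap [x₀, x₁], call its rectangle r, and clean x₀ and x₁. Our aim is to collect the infinitesimal spaces between the tall rectangles. We first make the number of these rectangles finite.

**Lemma 9.** *For small η > 0 we can set aside a set L of short rectangles, each narrower than η, and rearrange the zones horizontally, so that M consists of r (if present) and finitely many solid tall rectangles. If K is their number, then w(L) + Kη becomes arbitrarily small as η → 0.*

*Proof.* Let k(η) be the number of rectangles of width at least η, and let ω(η) be the real number infinitely close to their total width. The function ω is monotone and at most m, so it has a limit ω₀ as η → 0. For η < η₁ we have

ηk(η) ≤ ηk(η₁) + ω₀ − ω(η₁).

Hence ηk(η) → 0.

Draw vertical lines at the edges of these k(η) rectangles, and at the edges of the tall rectangles that these lines cut. This gives at most 6k(η) + 1 slabs. For a real η′ < η, put all short rectangles with width in [η′, η) into L. Up to an infinitesimal, their total width is at most ω₀ − ω(η).

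Consider a slab that is not spanned by r or by a tall rectangle. Put the rectangles narrower than η′ that cross its ends into L. Sort the slab, put the cut rectangles into L, and glue the tall rectangles of equal y-range. Each slab adds at most 2m + m3^m rectangles narrower than η′ to L. For small η′ their total width over all slabs is below η.

Finally, make the non-solid rectangles of M loose. Their total width is infinitesimal, and K ≤ m²(6k(η) + 1). ∎

After applying Lemma 9 we clean the walls and all edges of rectangles in M.

**Room for L.** For a given zone, let y₀ be the largest value such that its tall rectangles with bottom y₀ have non-infinitesimal total width. Call these rectangles the *bases* of the zone. Up to an infinitesimal, their total width does not depend on η. After Lemma 9, no tall rectangle of the zone has a higher bottom.

Suppose that there is free space of height 1/2 on top of each base, except over an infinitesimal part of its width. For small η, Next Fit places L and the short loose rectangles there, since it wastes a width of at most about η per base.

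**Sliding.** Suppose that all rectangles of A above a zone are raised by 1/2. Let N and N′ be neighbouring tall rectangles of the zone. Over both their columns and the space between them, no short rectangle meets the heights from

max(y(N), y(N′)) to min(y′(N), y′(N′)) + 1/2.

This interval has length at least h(N). Indeed, y′(N) + 1/2 − y(N′) > y′(N), and y′(N′) + 1/2 > max(1, y(N′) + 1).

So N can move any infinitesimal distance towards N′ if we put its bottom at max(y(N), y(N′)). It can move towards a wall at its own height. We call these moves *sliding*. They leave the bases at their original height.

**Lemma 10.** *If there is no gap, all rectangles fit into height 3/2.*

*Proof.* Raise A by 1/2 and slide all tall rectangles to the right until they are consecutive and end at the right wall. By (1), this leaves a width of at least W(1/2) at the left wall. This space is free over a height of more than 1 and takes the tall loose rectangles. The remaining rectangles go on the bases. ∎

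**Lemma 11.** *If there is exactly one gap and it is simple, all rectangles fit into height 3/2.*

*Proof.* First fix λ so that every rectangle of A that meets (x₀, x₀ + λ) either covers both x₀+ and x₁−, or ends to the left of x₁ − 2λ. Then apply Lemma 9 with η so small that w(L) < λ/8 and L fits on the bases of each zone.

Let N₁ and N₂ be the left and right neighbours of r in M. A wall counts as a rectangle of width 0 and height 1. Mirror so that h = h(N₁) ≤ h(N₂). Flip so that c = y′(N₂) ≥ y′(N₁), which is possible because N₂ is at least as high. Then

max(y(N₁), y(N₂)) ≤ c − h.  (2)

Let Σ consist of the rectangles of A that have their bottom below h and meet the x-interval from x′(N₁) to x₀ + λ. They lie between N₁ and N₂, and they belong to the set S of Section 5. Let V ⊆ Σ consist of those that cover x₁−. Let T be the set of tall rectangles that are not loose. For v ∈ V we have

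w(v) + w(T) + W(y(v)) ≤ 1.  (3)

To see this, consider the original packing. The x-range of v avoids those of N₁ and N₂, because v shares a row with each. It avoids those of the rest of T because x₀ and x₁ were cleaned. The loose rectangles of height greater than y(v), or their pieces, shared a row with v. Finally, all tall rectangles and pieces have disjoint x-ranges.

Put e = c − 1/2 if some member of V has its top above c. Otherwise put e = 1/2.

**Case 1. y(r) ≥ e.**

Then e = c − 1/2 and c < 1, so neither N₁ nor N₂ is a wall. Flip P and apply Lemma 5, with a smaller λ if necessary. The margin becomes free from height 1 − y(r) ≤ 3/2 − c up to height 3/2 − max(y(N₁), y(N₂)). By (2) this interval has length at least h, so Lemma 4 gives a slot. The set L goes on the bases of the right zone.

**Case 2. y(r) < e.**

Raise S \ (Σ \ V) by e and raise A \ S by 1/2. Move Σ \ V by λ to the right. These rectangles stay within the x-range of r. Their tops are at most e + 1/2: if e < 1/2, they all lie below a member of V, and hence below h ≤ c.

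If N₂ is not a wall, we also exchange r with Σ \ V. That is, we lower Σ \ V by h(r) and raise r until its top is at e + 1/2.

*The right side.* Slide the right zone to the right until its rectangles are consecutive and end at the wall. Then push r and the members of V to the right until their right edges are in line with the left edge of N₂.

These moves are infinitesimal and cause no overlap. By (2) and the choice of e, the y-ranges of r and of the members of V lie in [y(N₂), c + 1/2], where the old column of N₂ is free. Any other rectangle in the space they pass is solid, and so it already lay above or below the moved rectangle or N₂.

*The left side.* Starting at the left wall, place consecutively:

1. the loose rectangles of height greater than h;
2. the tall rectangles of the left zone, ending with N₁;
3. the other tall loose rectangles, as a staircase on level e.

The first group is empty if N₁ is a wall. Otherwise it stands in the old column of the first tall rectangle, extended to the wall, which is free over a height of more than 1. The rectangles of the second group move infinitesimally, and we slide them. The one exception is that N₁ is put on level e if it moves to the right.

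It remains to check the staircase, and N₁ if it moves to the right. Both lie between heights e and e + h. By (2), these heights are free in the old column of N₁. In the margin, the rectangles of B end by height max(y(N₁), y(r)) ≤ e. The rectangles of A \ Σ now start at height h + e or above, and Σ \ V has left the margin.

So only r and V could interfere. By (1), there is room for all tall rectangles beside r. A member v of V was raised by e, so only steps of height greater than its original bottom y(v) reach it. By (3), there is room for these beside v.

*The short rectangles.* If N₂ is not a wall, L and the short loose rectangles go on the bases of the right zone. If N₂ is a wall, then e = 1/2 and r has kept its height. In that case they go into the free area (x₀ + λ/4, x₀ + λ/2) × (y′(r), y′(r) + 1/2). ∎

## 9 The constructions cover all cases

*Proof of Theorem 2.* By Lemma 3 we may assume that no side is mixed. By Lemmas 10 and 11 we may assume that some gap is not simple or that there are at least two gaps. We choose the left end x₀ of a gap by mirroring.

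Suppose that a gap touches no wall and that x₀ is the end whose outer side has the shorter range. Then the range at the other end has top at least h. In particular, 6.3 holds for P and for its flip. We call such an x₀ the *shorter end*.

**All gaps are simple.** Let r be the narrowest of their rectangles. Any other one satisfies 5.2.

If the gap of r touches no wall, take its shorter end. Then c ≥ h ≥ ℓ, and Lemma 6 applies.

Otherwise take x₀ = 0. There are a zone and a second gap that is at least as wide, so x₁ < 1/2. Thus 6.1 and 6.3 hold. If 6.2 holds, Lemma 7 applies. If not, c > y(r) + 1/2 ≥ ℓ, and Lemma 6 applies.

**Some gap consists of two rectangles of M whose widths are ≈ equal.** If the gap is [0, 1], use Lemma 8. Otherwise take x₀ = 0 if the gap touches a wall, and take the shorter end if it does not. Then 6.1 and 6.3 hold. Flip to obtain 6.2 and use Lemma 7.

**Some other gap is not simple.** If the inner side at one of its ends is fine, make that end x₀, so that r is empty. Otherwise let r and R be the rectangles of M at its two ends, with w(r) ≤ w(R) and r on the left. In both situations x₁+ is short. Since we are not in the previous case, 6.1 holds, and R satisfies 5.2 if r is not empty.

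Suppose that 6.3 holds, possibly after a flip. If 6.2 holds too, use Lemma 7. If not, r is not empty and c > y(r) + 1/2 ≥ ℓ, so Lemma 6 applies.

Suppose finally that 6.3 fails both for P and for its flip. Then there are q ∈ A and q′ ∈ B with x-range ≈ [x₀, 1] and b < y′(q′) < y(q) < t. As x₀ and 1 are clean, the rectangles between q′ and q lie in a box that reaches the right wall and meets no other rectangle. Reflect the contents of this box horizontally, and then mirror P.

Now r, or the fine side, is at the left wall, and it is followed by a short side. The inequalities (1) are unchanged. Condition 6.1 gave x₁ − x₀ < 1/2, so 6.1 and 6.3 hold at the new left end x₀ = 0. Flip to obtain 6.2 and use Lemma 7.

In every case all rectangles fit into height 3/2, which contradicts the choice of P. ∎

*Proof of Theorem 1.* Since OPT(I) ≥ 1/3, Lemma 1 gives the ratio 3/2 + O(ε), and we rescale ε.

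The parameters are computable. For a candidate ζ = 1/k, the proof of Lemma 1 needs Theorem 2 only for packings with a computably bounded number of pieces. That restricted statement is a first-order sentence about the reals with addition and order, so it is decidable. We take the first k for which it is true. By Theorem 2 there is one.

Step 1 takes time O(n log(1/ε)) by binary search among the δ_i. In Step 3, rounding and a table lookup give the stack of each flat rectangle. The stacks need not be sorted, because repeated median selection finds the 1/ε groups of each stack in total time O(n log(1/ε)).

Step 4 involves only the boundedly many high rectangles and blocks of width at least min Γ. Step 5 takes linear time, and so do Steps 6 and 8 with bucket sort.

In Step 7 we try all ways of choosing, for each pair in J, one of the relations left, right, above and below. Each choice is evaluated by longest paths. The time for this step, for the tables and for the parameters is bounded by a computable function of ε. ∎

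## 10 Conclusion

Strip packing can be approximated within any fixed ratio above 3/2 in linear time, while no ratio below 3/2 is possible in polynomial time unless P = NP. Two questions remain open. We do not know whether the ratio 3/2 itself can be attained, since our rounding of the heights costs an additive O(ε) and the constructions use all of the extra height 1/2. It would also be of interest to have an explicit bound on ζ in Theorem 2, and with it a moderate dependence on ε.
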